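# Stable but Intractable: The Exact Reach of Deep Unrolling on Patch Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for unrolled networks with general non-convex priors, including the one for the learned stochastic primal-dual (LSPD) network, ask for a restricted condition number below 2. We prove that, under standard complexity assumptions, no architecture and no training can remove this restriction. For every $\kappa>2$ there is one finite patch dictionary for which reconstruction at condition number $\kappa$ is NP-hard under randomized reductions. This holds although the data are noiseless, every image is stably determined, and projection onto the prior is a patchwise table lookup. If injective one-way functions exist, the hardness persists for a fixed operator and a samplable image distribution: no polynomial-size network recovers even one percent of the patches. When the eigenvalue condition holds on averages of $r$ images, the threshold is exactly $r+1$, and a simple LSPD network attains it. Finally, the threshold disappears when the operator and the prior are spatially local. In that case every stable problem is solved at a linear rate by an LSPD network whose primal receptive field does not grow with the image.

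## 1 Introduction

Deep unrolling turns an iterative solver into a network. Each layer applies the forward operator and its adjoint, and trainable subnetworks replace the proximal steps. The learned primal-dual network of Adler and Öktem (2018) is the standard example in tomography. Tang, Mukherjee and Schönlieb (2021) introduced its stochastic version, LSPD, which uses one subset of the measurements per layer.

The theory of these networks models the primal subnetwork as a projection onto a non-convex image set, and assumes that the operator is well conditioned on that set. The contraction factor stated by Tang et al. is below one only when a restricted condition number is below 2. Their analysis fixes the dual subnetwork to be a subtraction, and they leave the trained dual open. Since *any* finite condition number determines the image stably, one would hope that trained networks can go far beyond 2.

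Testing this hope requires a lower bound of a particular kind. A network is trained with full knowledge of the operator and the prior. A bad example for one iteration says nothing about it, and neither does an argument that hides the prior behind an oracle. We give a lower bound that applies to every efficient reconstruction method, for an explicit prior of constant description size, at the exact threshold.

### 1.1 Contributions of this work

- **Well-conditioned inverse problems are computationally universal.** Our main result, Theorem 3.2, embeds the inversion of any injective Boolean circuit into a linear inverse problem over a fixed patch dictionary. The condition number can be taken arbitrarily close to 2. This gives NP-hardness, and average-case hardness for trained networks.

- **The exact threshold at every order.** If the eigenvalue condition is strengthened to averages of $r$ images, hardness begins at $r+1$. Below that value a projection and a trivial dual subnetwork already suffice (Theorem 3.1). Under these assumptions alone, learning the dual cannot enlarge the range of guaranteed recovery.

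- **Locality removes the threshold.** For local operators and priors, a primal subnetwork adapted to the operator converges linearly at every finite condition number (Theorem 3.4).

## 2 Algorithmic Framework

### 2.1 Background

We observe
$$b=Ax^\dagger+w,\qquad A\in\mathbb R^{n\times d},\quad x^\dagger\in\mathcal M\subset\mathbb R^d .$$
The rows are partitioned into subsets $A_i=S_iA$, $i=1,\dots,m$. Put $L_f=\|A\|^2$ and $L_s=m\max_i\|A_i\|^2$, so that $L_f\le L_s$.

Projected gradient methods are known to recover $x^\dagger$ when $A$ is close to an isometry on $\mathcal M-\mathcal M$. Blumensath (2011) needs a condition number below $3/2$, while Shah and Chandrasekaran (2011) and Shah and Hegde (2018) need one below 2. A factor 2 for non-convex sets also enters the rates of Oymak et al. (2018) and Tang et al. (2021). Traonmilin et al. (2024) ask which algorithm is optimal for a given model, and study the question within a class of projected gradient methods.

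Existing computational lower bounds address other questions. Zhang et al. (2014) show that the prediction error of efficient sparse regression degrades with the restricted eigenvalue. Lin et al. (2026) show, under the Small-Set Expansion Hypothesis, that the sparsity overhead in least squares must be nearly linear in the condition number. Gupta et al. (2024) prove that posterior sampling is hard for a prior built from a one-way function. To our knowledge, no earlier work obtains a sharp constant for a fixed, explicit prior.

Our lower bound uses the methods of probabilistically checkable proofs (PCPs). The polynomial encodings descend from Arora et al. (1998). The composition follows Moshkovitz and Raz (2010) and Dinur and Harsha (2013), and hiding one query among many goes back to Feige and Kilian (2000). The closest results are the strong PCPs of Dinur et al. (2019) and Paradise (2020), which reject a proof with probability at least some constant times its distance from a correct one. We need the optimal constant, at every distance, between any two proofs, correct or not. Definition B.1 is a new soundness notion that gives this and survives composition.

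### 2.2 Stochastic unrolling with running averages

Both positive results use the following network. It has one primal and one back-projection memory channel.

> **LSPD with running averages.** Initialize $u_0\in\mathbb R^d$ and $g_0=0$. For $k=0,1,\dots$:
>
> 1. $x_k=\mathcal P_k(u_k,g_k)$.
> 2. Pick $i$ uniformly at random and set $y_{k+1}=A_ix_k-S_ib$.
> 3. $u_{k+1}=(1-\gamma)u_k+\gamma x_k$.
> 4. $g_{k+1}=(1-\gamma)g_k+\gamma\, mA_i^Ty_{k+1}$.

When $\mathcal P_k(u,g)$ is a projection of $u-\tau g$, this is a stochastic normal-map iteration in the sense of Milzarek and Qiu (2023). The lower bound assumes no architecture.

## 3 Theoretical Analysis

### 3.1 Generic assumptions

**A.1 (Approximate projection).** For every input $p$, the point $\mathcal P(p)$ is within distance $\varepsilon$ of some nearest point to $p$ in $\mathcal M$.

**A.2 (Interpolation).** $\mathcal M$ is closed and contains $x^\dagger$.

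**A.3 (Restricted eigenvalues of order $r$).** There are constants $0<\mu\le L\le L_f$ such that, for all $z_1,\dots,z_r,z,z'\in\mathcal M$ and $\bar z=\frac1r\sum_jz_j$,
$$\|A(\bar z-x^\dagger)\|^2\ge\mu\|\bar z-x^\dagger\|^2,\qquad \|A(z-z')\|^2\le L\|z-z'\|^2 .$$

Write $\kappa=L/\mu$, $\kappa_f=L_f/\mu$ and $\kappa_s=L_s/\mu$. For $r=1$ the first inequality is the one used by Tang et al., whose stated rate requires $\kappa_s<2$. That inequality characterizes stability. Under it, any minimizer of the residual over $\mathcal M$ has error at most $2\|w\|/\sqrt\mu$. Conversely, a decoder with error at most $C\|w\|$ throughout $\mathcal M$ forces it with $\mu=C^{-2}$.

A *patch prior* is a set $\mathcal M=\Sigma^N$, where $\Sigma\subset\mathbb Z^{d_0}$ is a finite dictionary. Replacing each patch by its nearest atom satisfies A.1 with $\varepsilon=0$. We call an estimate *$\beta$-accurate* if at least $\beta N$ of its patches are within distance $1/2$ of the true ones.

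### 3.2 Upper and lower bounds

**Theorem 3.1 (Upper bound).** *Assume A.1–A.3 with $\kappa<r+1$. Put $\theta=(r+1-\kappa)/r$, $\gamma=\theta^2/(1024\kappa\kappa_s)$ and $\mathcal P_k(u,g)=\mathcal P(u-g/\mu)$. Then*
$$\mathbb E\|x_K-x^\dagger\|\le34\sqrt{\frac\kappa\theta}\Big(1-\frac{\gamma\theta}4\Big)^{K/2}\|u_0-x^\dagger\|+\frac{97\sqrt{\kappa\kappa_f}}\theta\Big(\sqrt{\kappa_f}\,\varepsilon+\frac{\|w\|}{\sqrt\mu}\Big).$$

For a fixed dictionary, noiseless data and fixed $\theta,\kappa_s$, exact recovery therefore takes $O(\log N)$ layers with high probability. Our main theorem describes what happens just above $r+1$.

**Theorem 3.2 (Lower bound).** *Fix an integer $r\ge1$, a number $\kappa>r+1$ and $\beta\in(0,1)$. There are a finite dictionary $\Sigma$, with atoms of equal norm, and a polynomial-time algorithm with the following properties.*

*The input is a Boolean circuit that decides a non-empty set $W$ of strings and computes a function $F$ on $W$. The output is an integer $N$, a rational orthogonal projection $A$ on $\mathbb R^{d_0N}$, and a polynomial-time map $s\mapsto x(s)$ from $W$ to $\mathcal M=\Sigma^N$, such that:*

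*(a) $Ax(s)$ can be computed from $F(s)$ in polynomial time.*

*(b) From any $\beta$-accurate estimate of $x(s)$, one can compute in randomized polynomial time a list that contains $s$ with probability at least $1/2$.*

*(c) If $F$ is injective on $W$, then A.3 of order $r$ holds with $L=1$ and $\mu=1/\kappa$, simultaneously at every $x^\dagger\in\mathcal M$.*

**Corollary 3.3.** *Fix $r,\kappa,\beta,\Sigma$ as above. Call an orthogonal projection* stable *if it satisfies the conclusion of (c).*

*(i) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given any stable $A$ and $b=Ax^\dagger$ with $x^\dagger\in\Sigma^N$, returns a $\beta$-accurate estimate with probability at least $2/3$.*

*(ii) Suppose there is an injective function that is one-way against polynomial-size circuits. Then there are a polynomial-time constructible sequence of stable operators and polynomial-time samplable image distributions on which every polynomial-size circuit family is $\beta$-accurate with only negligible probability.*

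The circuits in (ii) may depend arbitrarily on the operator, the dictionary and the distribution. They include every network with polynomially many standard units evaluated at polynomial precision, whatever its subnetworks and training budget. An estimate with squared error at most $N/8$ is $\frac12$-accurate, so even a small constant relative error is out of reach. Stacking $m$ copies of $A$ gives the same conclusions with $\kappa_s=\kappa$, for any number of subsets.

To see where $r+1$ comes from, let $e_0,\dots,e_r$ be orthonormal and let an operator delete the $e_0$ coordinate. The error $\frac1r\sum_{j\ge1}e_j-e_0$ keeps exactly a fraction $1/(r+1)$ of its energy. The proof builds an operator under which, up to a small loss, no error is better hidden than this one.

**Remark.** The dictionary is constant but very large, and the hard operators are not physical scanners. The boundary case $\kappa=r+1$ is not decided here.

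### 3.3 Case study: local operators

Let the patches be indexed by a finite subset of $\mathbb Z^D$, with the maximum-norm distance. For a cube $Q$, let $1_Q$ denote restriction to $Q$. Let $\partial Q$ be the sites of $Q$ within distance $\rho$ of its complement.

**A.4 (Locality).** There are an integer $\rho\ge1$ and a constant $C\ge0$ such that:

1. $\|A^TA-H'\|\le\mu/32$ for some matrix $H'$ that couples only sites at distance at most $\rho$.
2. For every cube $Q$ and $z\in\mathcal M$, the spliced image $1_Qz+1_{Q^c}x^\dagger$ is within distance $C\|1_{\partial Q}(z-x^\dagger)\|$ of $\mathcal M$.

By Fejér's theorem, the first condition holds with $\rho$ independent of the image size whenever $A^TA$ is the restriction of a fixed convolution with continuous symbol. It also holds for a finite blur followed by masking or downsampling. We do not claim it for sparse-view CT, whose streaks have long range.

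The second condition holds with $C=0$ for any product of closed patch sets, finite or not. It holds with $C=1$ for local sparsity models (Papyan et al., 2017), which bound the number of non-zeros in each window of diameter $\rho$. In that case, zero the spliced image on $\partial Q\setminus\operatorname{supp}x^\dagger$. Its support in each window then lies within that of $z$ or that of $x^\dagger$.

At each layer, draw a uniformly shifted partition of $\mathbb Z^D$ into cubes of side $R$. Let $\partial$ be the union of the sets $\partial Q$, and put
$$B=\sum_Q1_QA^TA1_Q+4C^2L_f1_\partial,\qquad \mathcal P_k(u,g)\in\arg\min_z\ 2\langle g,z-u\rangle+\langle B(z-u),z-u\rangle .\tag{1}$$
Here $z$ ranges over images whose restriction to each cube $Q$ lies in the closure of $\mathcal M|_Q$. The problem separates over the cubes, so the receptive field has side $R$.

**Theorem 3.4.** *Assume A.2, A.4, and A.3 with $r=1$ and any $\kappa<\infty$. Use (1) with $R\ge512D\rho(3+4C^2)^2\kappa_f^2$ and $\gamma=1/(256\kappa_f\kappa_s)$. Then*
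$$\mathbb E\|x_K-x^\dagger\|\le6\kappa_f(1-\gamma/4)^{K/2}\|u_0-x^\dagger\|+16\sqrt{\kappa_f}\,\frac{\|w\|}{\sqrt\mu}.$$

For a fixed dictionary and fixed $R$, this subnetwork runs in time linear in $N$, with a constant that may be exponential in $R^D$. The random partition is the shifting technique of Hochbaum and Maass (1985). The priors that are intractable in Corollary 3.3 are thus tractable at every condition number once the operator is local.

## A Proof of Theorem 3.1

Rescale $A$, $b$ and $w$ so that $\mu=1$. Put $H=A^TA$, $p_k=u_k-g_k$ and $\delta=\sqrt{\kappa_f}\,\varepsilon+\|w\|$. Let $z_k$ be a nearest point to $p_k$ in $\mathcal M$ with $\|x_k-z_k\|\le\varepsilon$, and let $\Delta_k=z_k-x^\dagger$.

Let $\nu_0$ be the point mass at $x^\dagger$. Obtain $\nu_{k+1}$ from $(1-\gamma)\nu_k$ by adding mass $\gamma$ at $z_k$. Write $x^\dagger+e_k$ for the mean of $\nu_k$ and $V_k$ for its total variance. Set
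$$\xi_k=p_k-x^\dagger-e_k+He_k,\qquad t_k=\Delta_k-e_k .$$
We drop the index $k$ and mark the next layer by $+$.

**Sampling inequality.** Following Maurey's empirical method, apply A.3 to $r$ independent samples from $\nu$ and take expectations. The variance of $Az$ is $\frac12\mathbb E\|A(z-z')\|^2\le\kappa V$. Hence $\|e\|^2+V/r\le\|Ae\|^2+\kappa V/r$, that is,
$$\|e\|^2\le\|Ae\|^2+(1-\theta)V.\tag{2}$$

**Subset noise.** We have $\xi^+=(1-\gamma)\xi+\gamma\zeta$ with $\zeta=x-z+H\Delta-mA_i^TS_i(Ax-b)$. The conditional mean of $\zeta$ is $(I-H)(x-z)+A^Tw$, of norm at most $\sqrt{\kappa_f}\,\delta$. Its conditional variance is at most $\kappa_s\|Ax-b\|^2\le2\kappa_s(\|A\Delta\|^2+\delta^2)$. By convexity and $2\gamma\kappa_s\le1$,
$$\mathbb E_i\|\xi^+\|^2\le(1-\gamma)\|\xi\|^2+2\gamma^2\kappa_s\|A\Delta\|^2+2\gamma\kappa_f\delta^2.\tag{3}$$

**Descent.** The inequality $\|z-p\|\le\|x^\dagger-p\|$ reads
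$$\|\Delta\|^2\le2\langle e-He+\xi,\Delta\rangle.\tag{4}$$
Equivalently, $\|t\|^2+2\langle He,t\rangle\le\|e\|^2-2\|Ae\|^2+2\langle\xi,\Delta\rangle$.

Let $\Phi=(1-\theta/2)V+\|Ae\|^2$. We have $e^+=e+\gamma t$, $V^+\le(1-\gamma)V+\gamma\|t\|^2$ and $\gamma\kappa_f\le\theta/4$. So (2) and (4) give
$$\frac{\Phi^+-\Phi}\gamma\le-\frac\theta2V-\|Ae\|^2-\frac\theta4\|t\|^2+2\langle\xi,\Delta\rangle\le-\frac\theta4\Phi-\frac\theta{16}\|\Delta\|^2+\frac{16}\theta\|\xi\|^2 .$$
The last step uses $\|\Delta\|^2\le2(\|t\|^2+\|Ae\|^2+V)$ and Young's inequality.

Let $\Psi=\Phi+32\|\xi\|^2/\theta$. Combining the last display with (3), $\|A\Delta\|^2\le\kappa\|\Delta\|^2$ and the value of $\gamma$ yields
$$\mathbb E_i\Psi^+\le(1-\gamma\theta/4)\Psi+64\gamma\kappa_f\delta^2/\theta .$$
Therefore
$$\mathbb E\Psi_K\le\frac{32}\theta(1-\gamma\theta/4)^K\|u_0-x^\dagger\|^2+\frac{256\kappa_f\delta^2}{\theta^2}.$$
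Finally, (4) and (2) give $\|\Delta\|\le2(\|e\|+\sqrt\kappa\|Ae\|+\|\xi\|)\le6\sqrt{\kappa\Psi}$. Jensen's inequality and $\|x_K-z_K\|\le\varepsilon\le\delta$ complete the proof. ∎

## B Proof of Theorem 3.2 and Corollary 3.3

Apart from the symbols in Theorem 3.2, notation in this appendix is independent of the rest of the paper. We write $\mathbf 1_a$ for the standard basis vector indexed by $a$.

### B.1 Tools

Besides the Schwartz–Zippel lemma we use three facts.

**(T1) Line test** (Harsha et al., 2023, Theorem 1.5). For every $\delta>0$ there is $Q_0$ such that the following holds for all $\nu,\Delta\ge1$ and all finite fields $\mathbb F$ of size at least $Q_0\Delta$. Suppose the restriction of $f:\mathbb F^\nu\to\mathbb F$ to a random line agrees, in expectation, on a fraction at least $\delta$ with its best approximation of degree at most $\Delta$. Then $f$ agrees on a fraction at least $\delta/2$ with a polynomial of total degree at most $\Delta$. Lines with zero direction may be included, since they have probability at most $1/|\mathbb F|$.

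**(T2) List-decodable codes** (Guruswami and Sudan, 2000). For every $\beta_0>0$ there is a polynomial-time code $\mathrm{Enc}$ over a constant alphabet $\{0,1\}^{c_0}$ with two properties. Distinct codewords agree on at most a fraction $\beta_0$ of the coordinates. All messages whose codewords agree with a given word on at least a fraction $\beta_0$ can be listed in polynomial time.

**(T3) Counting events.** Suppose some events each have probability at least $\theta$, their pairwise intersections have probability at most $\theta^2/3$, and their union has probability $\ell$. Then there are at most $2\ell/\theta$ of them. Otherwise take $k=\lfloor2\ell/\theta\rfloor+1\le3/\theta$ of them. Their union has probability at least $k\theta-k^2\theta^2/6\ge k\theta/2>\ell$.

### B.2 Decoders

A *task of width $c$* consists of a finite set $W$ of messages, a finite index set $J$, and maps $\phi_j:W\to\{0,1\}^c$ for $j\in J$. It is *Boolean of size $n$* if $W$ is the solution set of a 3-CNF in $n$ variables, $|J|\le n$, and each $\phi_j$ reads $c$ prescribed variables. If circuits decide $W$ and compute the $\phi_j$, then appending all gate values to each message gives an equivalent Boolean task of polynomial size. The size can be increased by adding variables forced to zero.

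A *decoder* of arity $D$ over an alphabet $\Gamma$ has a finite set $P$ of *positions* and a finite set of *windows*. Each window $v$ has

- an index $j(v)\in J$, with every index used equally often;
- positions $p_1(v),\dots,p_D(v)\in P$;
- a rule $\psi_v:\Gamma^D\to\{0,1\}^c\cup\{\bot\}$, which *accepts* $\sigma$ if $\psi_v(\sigma)\ne\bot$.

Each $s\in W$ must have an encoding $\pi_s\in\Gamma^P$ with $\psi_v(\pi_s|_v)=\phi_{j(v)}(s)$ for all $v$. Here $\pi_s|_v$ lists the symbols at the positions of $v$.

A *$B$-challenge* gives each position $p$ a list $\mathcal L_p\subset\Gamma$ of size at most $B$. It also gives each window a distribution on pairs $(\sigma,\sigma')$ of accepted strings. Draw $v$ uniformly, draw its pair, draw $i\in[D]$ uniformly, and put $p=p_i(v)$. Define
$$\epsilon=\Pr[\sigma_i\ne\sigma_i'],\qquad \ell=\mathbb E|\mathcal L_p|,\qquad \chi=\Pr[\sigma_i\ne\sigma_i'\text{ and }\sigma_i,\sigma_i'\in\mathcal L_p].$$

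**Definition B.1.** A decoder is *$(B,\eta,C)$-sound* if for every $B$-challenge there is $\mathcal L\subset W$ with $|\mathcal L|\le C\ell$ and
$$\chi\le\eta(\epsilon+\ell)+\Pr\big[\exists\,s\ne s'\text{ in }\mathcal L:\ \psi_v(\sigma)=\phi_{j(v)}(s),\ \psi_v(\sigma')=\phi_{j(v)}(s')\big].\tag{5}$$

There is no additive error in (5). This is what will control errors supported on very few patches.

Every task has a *trivial decoder* over any alphabet $\Gamma\supset W$. It has one position, arity 1, and one window for each $j$, whose rule is $\phi_j$ on $W$ and $\bot$ elsewhere. It is $(B,0,1)$-sound, with $\mathcal L=\mathcal L_p\cap W$. The work lies in making the alphabet constant.

**Proposition B.2.** *For all $B\ge1$ and $\eta>0$ there are $C,D$ with the following property. For every width $c$ there are a finite alphabet $\Gamma$ and a polynomial-time algorithm that turns any Boolean task of width $c$ into a $(B,\eta,C)$-sound decoder of arity $D$ over $\Gamma$. The map $s\mapsto\pi_s$ is computable in polynomial time.*

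It is important that $C$ and $D$ do not depend on $c$. We prove the proposition in the next three subsections.

### B.3 Polynomial encodings

Let $\mathbb F$ have characteristic 2 and size $q$. A *polynomial encoding* of a Boolean task, with parameters $(\nu,\Delta,t)$, consists of

- polynomials $\Pi_s$, $s\in W$, in $\nu$ variables and of total degree at most $\Delta$;
- points $a_1,\dots,a_n\in\mathbb F^\nu$ with $\Pi_s(a_i)=s_i$;
- a family of tests, each a predicate on the values at $t$ points.

Every $\Pi_s$ must pass all tests. Every other polynomial of degree at most $\Delta$ must pass at most a fraction $4\Delta/q$ of them.

**Lemma B.3.** *Every Boolean task of size $n$ has the following explicit encodings, for any $q>4\Delta$.*

- *Long: $\nu=O(n^3)$, $\Delta=1$, $t=7$, with $q^{O(n^3)}$ tests.*
- *Short: $\nu=O(\log n/\log\log n)$ and $\Delta,t=O(\log^2n)$, with $q^\nu$ tests.*

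*The parameters and the number of tests depend only on $n$ and $q$. Each predicate takes $O(t)$ field operations with precomputed constants.*

*Proof.* Write each clause as a cubic $(X_x-b_1)(X_y-b_2)(X_z-b_3)$ with $b_i\in\{0,1\}$. Include the cubics $X_x(X_x-1)^2$, so that the common zero set in $\mathbb F^n$ is $W$.

*Long encoding.* Identify $\mathbb F^\nu$ with the polynomials $g$ of degree at most 3 in $X_1,\dots,X_n$. Put $\Pi_s(g)=g(s)$ and $a_i=X_i$. Draw uniform affine forms $l_1,l_2,l_3$ and a uniform linear combination $g$ of the clauses. (Draw one coefficient for every possible clause, and ignore those that are absent.) Test
$$\Pi(0)=0,\qquad\Pi(1)=1,\qquad\Pi(l_1l_2l_3)=\Pi(l_1)\Pi(l_2)\Pi(l_3),\qquad\Pi(g)=0 .$$
Suppose an affine $\Pi$ passes with probability above $4/q$. Then it is linear. The third equation is cubic in the coefficients of the $l_i$, so it holds identically. Thus $\Pi$ is evaluation at $s=(\Pi(X_i))_i$. The last equation then holds for every clause, so $s\in W$.

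*Short encoding.* Take $\{0,1\}\subset I\subset\mathbb F$ with $|I|=\lceil\log_2n\rceil$. After padding, index the variables by $I^e$ with $e=\lceil\log n/\log|I|\rceil$. Put $\nu_0=3e+3$ and $\Delta=3\nu_0|I|$.

Let $R_i$ interpolate a polynomial in its $i$-th variable from the values of that variable in $I$. This is reduction modulo $\prod_{a\in I}(x_i-a)$, so it does not raise the total degree. Let $f$ extend $s$ from $I^e$, and let $\varphi$ extend the indicator of the clause set from $I^{\nu_0}$, both with individual degrees below $|I|$. Define
$$g_0(x,y,z,b)=\varphi(x,y,z,b)\,(f(x)-b_1)(f(y)-b_2)(f(z)-b_3),\qquad g_i=R_ig_{i-1}\quad(1\le i\le\nu_0).\tag{6}$$
Then $g_{\nu_0}=0$ exactly when all clauses vanish at $s$.

Regard $f$ as a polynomial in $\nu_0$ variables that uses only the first $e$. Add one more variable $x_0$. Let $\Pi_s$ have degree at most $\nu_0+1$ in $x_0$, and let it equal $f,g_0,\dots,g_{\nu_0}$ at $\nu_0+2$ fixed values of $x_0$. Its total degree is at most $2\nu_0|I|+\nu_0+1\le\Delta$. The points $a_i$ lie in the slice $f$.

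For an arbitrary $\Pi$, give its slices the same names. Test the following identities at one uniform point of $\mathbb F^{\nu_0+1}$:

- $\Pi$ equals the interpolant of its slices;
- $f$ is unchanged when its last $\nu_0-e$ variables are set to zero, and $f=R_if$ for $i\le e$;
- the equations (6) hold, and $g_{\nu_0}=0$.

This reads $O(\nu_0|I|)$ points. If all these identities hold as polynomials, then $\Pi=\Pi_s$ for some $s\in W$. If $\deg\Pi\le\Delta$, each identity has degree at most $4\Delta$, so a false one holds with probability at most $4\Delta/q$. ∎

### B.4 Surfaces and list decoding

Fix a task of width $c$, an integer $k$, and a polynomial encoding. Put $T=t+kc$ and assume $q\ge Q\Delta T$, where $Q\ge2$ is a large constant. Fix $E\subset\mathbb F$ with $|E|=T$, and put $\Lambda=(\mathbb F\setminus E)\times\mathbb F$.

A *surface* $u$ consists of a test, indices $j_1,\dots,j_k\in J$, and vectors $y_1,y_2\in\mathbb F^\nu$. Let $c_u$ be the curve of degree below $T$ that maps $E$, in order, to the $t$ test points and the $kc$ points $a_i$ read by $\phi_{j_1},\dots,\phi_{j_k}$. Put
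$$\gamma_u(\lambda_1,\lambda_2)=c_u(\lambda_1)+(y_1+\lambda_2y_2)\prod_{a\in E}(\lambda_1-a).$$

A *view* is a bivariate polynomial of degree at most $\Delta T$ in $\lambda_1$ and at most $\Delta$ in $\lambda_2$. If $\deg\Pi\le\Delta$, then $\Pi\circ\gamma_u$ is a view. Let $W_u$ be the set of views whose values on $E\times\{0\}$ pass the test and are bits at the other $kc$ points. Write $\mathrm{out}_i(\tau)$ for the $i$-th block of $c$ such bits. For $s\in W$, the view $\Pi_s\circ\gamma_u$ lies in $W_u$, and its $i$-th block is $\phi_{j_i}(s)$.

We use two properties.

**(S1)** Fix the test and the indices. For $\lambda_1\notin E$, the map $\lambda_2\mapsto\gamma_u(\lambda_1,\lambda_2)$ is a uniformly random parametrized line. Two parameters in $\Lambda$ with different $\lambda_2$ give independent uniform points.

**(S2)** Distinct views agree on at most a fraction $\Delta T/(q-T)+\Delta/q\le3/Q$ of $\Lambda$.

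Below, $u$ and $\lambda\in\Lambda$ are uniform and independent, and $y=\gamma_u(\lambda)$.

**Lemma B.4.** *For all $B'\ge1$ and $\zeta\in(0,1)$ there is $\theta>0$ such that the following holds whenever $Q$ is large enough in terms of $B'$ and $\zeta$. Let the lists $\mathcal L_u\subset W_u$ have size at most $B'$ and mean size $\ell'$. Then there is $\mathcal L\subset W$ with $|\mathcal L|\le2\ell'/\theta$ such that, with*
$$\mathcal R_u=\mathcal L_u\setminus\{\Pi_s\circ\gamma_u:s\in\mathcal L\},\qquad G=\sum_{\tau\in\mathcal R_u}\mathbf 1_{\tau(\lambda)}\in\mathbb R^{\mathbb F},$$
*we have $\mathbb E\,\|\mathbb E[G\mid y]\|^2\le\zeta\ell'$.*

*Proof.* Put $\delta=\zeta^2/(4B'^2)$ and $\theta=\delta^2/16$. Call a polynomial $\Pi$ of degree at most $\Delta$ *popular* if $\Pr_u[\Pi\circ\gamma_u\in\mathcal L_u]\ge\theta$. A popular polynomial passes at least a fraction $\theta>4\Delta/q$ of the tests, so it is some $\Pi_s$. Let $\mathcal L$ collect these $s$. Distinct polynomials have the same view with probability at most $1/Q$, and $\Pr[\mathcal L_u\ne\emptyset]\le\ell'$. So (T3) gives $|\mathcal L|\le2\ell'/\theta$.

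Write $G_y=\mathbb E[G\mid y]$, and suppose that $\mathbb E\|G_y\|^2>\zeta\ell'$.

*Step 1: the lists are not rare.* For a function $g$ of mean zero on $\mathbb F^\nu$, (S1) gives $\mathbb E_u(\mathbb E_\lambda g(y))^2\le\mathbb Eg^2/q$. Passing to the adjoint, $\operatorname{Var}(\mathbb E[X\mid y])\le\mathbb EX^2/q$ for every function $X$ of $u$. Taking $X=|\mathcal R_u|$,
$$\zeta\ell'<\mathbb E\|G_y\|_1^2\le\ell'^2+B'\ell'/q .$$
For large $Q$ this forces $\ell'>\zeta/2$, and hence $\mathbb E\|G_y\|^2>\zeta^2/2$.

*Step 2: a contradiction with the line test.* Let $f(y)$ be a coordinate at which $G_y$ is largest. Since $\|G_y\|_1\le B'$, we have $\mathbb E\,G_y(f(y))\ge2B'\delta$. For any function $f':\mathbb F^\nu\to\mathbb F$,
$$\mathbb E\,G_y(f'(y))=\mathbb E_u\sum_{\tau\in\mathcal R_u}\Pr_\lambda[\tau(\lambda)=f'(\gamma_u(\lambda))].\tag{7}$$
If $f'$ is a polynomial of degree at most $\Delta$, its view lies in $\mathcal R_u$ with probability below $\theta$, because the popular views were removed. By (S2), the quantity (7) is then at most $\theta+3B'/Q\le2\theta$.

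By (T3), at most $8/\delta$ polynomials of degree at most $\Delta$ agree with $f$ on a fraction at least $\delta/4$. Let $Z$ be the union of their agreement sets. The points of $Z$ contribute at most $16\theta/\delta=\delta$ to $\mathbb E\,G_y(f(y))$.

Define $f'=f$ outside $Z$. On $Z$, let $f'(y)$ be the $(\Delta+1)$-st power of the first coordinate of $y$. Then (7) is at least $B'\delta$. By (S1), it is also at most $B'$ times the expected line agreement of $f'$. So (T1) gives a polynomial of degree at most $\Delta$ that agrees with $f'$ on a fraction at least $\delta/2$.

At most a fraction $(\Delta+1)/q\le\delta/4$ of all points are agreement points inside $Z$. This polynomial therefore agrees with $f$ on a set of density at least $\delta/4$ outside $Z$. That contradicts the definition of $Z$. ∎

### B.5 Composition

Fix further integers $c'$ and $D_0$. The *local task* of a surface $u$ has message set $W_u$ and width $c+c'$. Its indices are the triples $(i,\lambda,h)$, where $i\in[k]$, $\lambda\in\Lambda$, and $h:\mathbb F\to\mathbb F_2^{c'}$ is $\mathbb F_2$-linear. Its maps are
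$$\tau\mapsto\big(\mathrm{out}_i(\tau),\,h(\tau(\lambda))\big).$$

Suppose the local tasks have decoders of arity $D'$, over a common alphabet, with equally many windows. A *slot* is a surface $u$ together with a window of its decoder. If that window has index $(i,\lambda,h)$, the *key* of the slot is $(j_i,\gamma_u(\lambda),h)$. By (S1), every key belongs to the same number of slots.

The *composed decoder* is defined as follows.

- Its positions are the disjoint union of the local positions.
- Its windows are all ordered $D_0$-tuples of slots with a common key $(j,y,h)$. Such a window has index $j$.
- Its rule accepts if all $D_0$ local rules accept and return the same pair $(o,z)$. It then returns $o$.
- It encodes $s$ by the local encodings of the views $\Pi_s\circ\gamma_u$.

Under this encoding every slot with key $(j,y,h)$ returns $(\phi_j(s),h(\Pi_s(y)))$. So we have defined a decoder, of arity $D_0D'$.

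**Lemma B.5.** *Given $B,C',D'\ge1$ and $\eta>0$, there are $k,c',D_0,Q,C$, depending on nothing else, with the following property. If $q\ge Q\Delta T$ and the local decoders are $(B,\eta',C')$-sound, then the composed decoder is $(B,\eta'+\eta,C)$-sound.*

*Proof.* Fix a $B$-challenge. Draw a composed window, its pair $(\sigma,\sigma')$, and one of its slots uniformly. This slot is uniform among all slots. Conditioning on it defines a $B$-challenge for each local decoder. The local parameters $\epsilon_u,\ell_u,\chi_u$ average to $\epsilon,\ell,\chi$.

Local soundness gives lists $\mathcal L_u\subset W_u$ of size at most $B'=C'B$ and mean size $\ell'\le C'\ell$, such that
$$\chi\le\eta'(\epsilon+\ell)+\Pr[\mathcal E].$$
To describe $\mathcal E$, let $(o,z)$ and $(o',z')$ be the common local outputs of $\sigma$ and $\sigma'$. Then $\mathcal E$ says that, at the chosen slot, these are the outputs of two distinct views $\tau,\tau'\in\mathcal L_u$.

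Take $\mathcal L$, $\mathcal R_u$ and $G$ from Lemma B.4, with $\zeta$ to be chosen, and put $C=2C'/\theta$. We split $\mathcal E$ into three cases.

*Case 1: neither view lies in $\mathcal R_u$.* The views then come from distinct $s,s'\in\mathcal L$, with $o=\phi_j(s)$ and $o'=\phi_j(s')$. This is the event in (5).

*Case 2: $z=z'$.* Given $u$, the pair $(\lambda,h)$ is uniform. By (S2) and a union bound over pairs of views, this case has probability at most $B'\ell'(3/Q+2^{-c'})$.

*Case 3: $z\ne z'$ and one of the views lies in $\mathcal R_u$.* We bound the probability for $\tau\in\mathcal R_u$; the bound for $\tau'$ is the same. If $z\ne z'$, then $\sigma$ and $\sigma'$ differ in every slot. Hence
$$\Pr[z\ne z']\le D'\epsilon .$$
Let $X$ be the fraction of the $D_0$ slots in which some $\tau\in\mathcal R_u$ has $h(\tau(\lambda))=z$. Let $Y$ be the fraction of the $D_0(D_0-1)$ ordered pairs of slots whose sets $\{h(\tau(\lambda)):\tau\in\mathcal R_u\}$ intersect. Then $X^2\le1/D_0+Y$. By Cauchy–Schwarz, the probability we want is at most
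$$\mathbb E[X\,1_{z\ne z'}]\le\frac{D'\epsilon}{\sqrt{D_0}}+\sqrt{D'\epsilon\,\mathbb EY}.$$

Given $(j,y)$, the pairs $(u,\lambda)$ of two slots are independent of each other and of $h$. Therefore
$$\mathbb EY\le\mathbb E\|\mathbb E[G\mid j,y]\|^2+2^{-c'}B'\ell'.$$
It remains to remove the conditioning on $j$. The variables $j_1,\dots,j_k,y$ are independent. So the differences $\mathbb E[G\mid j_i,y]-\mathbb E[G\mid y]$, for $i\in[k]$, are projections of $G$ onto mutually orthogonal subspaces. Moreover $j=j_i$ for a uniform $i$ independent of $(u,\lambda)$. The inequalities of Jensen and Bessel give
$$\mathbb E\|\mathbb E[G\mid j,y]\|^2\le\mathbb E\|\mathbb E[G\mid y]\|^2+\frac{\mathbb E\|G\|^2}k\le\Big(\zeta+\frac{B'}k\Big)\ell'.$$

Cases 2 and 3 together thus have probability at most
$$B'C'\Big(\frac3Q+2^{-c'}\Big)\ell+\frac{2D'}{\sqrt{D_0}}\,\epsilon+\sqrt{D'C'\Big(\zeta+\frac{B'}k+B'2^{-c'}\Big)}\;(\epsilon+\ell).$$
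Choose $\zeta$ small, then $k,c',D_0$ large, and then $Q$ large. This makes the sum at most $\eta(\epsilon+\ell)$. ∎

*Proof of Proposition B.2.* We obtain three constructions in turn, each from Lemma B.5 with error $\eta/3$ and the least admissible $q$. At each stage the constants $C,D$ are independent of the width. The next stage may therefore choose $c'$ first and then use the previous stage at width $c+c'$. We pad the local tasks to a common size depending only on $n$ and $c$, so their decoders have equally many windows.

1. Use the long encoding and trivial local decoders. Here $q$, $\Delta$ and $T$ are constants, so the set of all views is a constant alphabet. The running time is $2^{O(n^3)}$.
2. Use the short encoding. Now $q=(\log n)^{O(1)}$ and $q^\nu=n^{O(1)}$, so there are polynomially many surfaces. Each local task has a Boolean form of size $q^{O(1)}=(\log n)^{O(1)}$. Decode these by construction 1. The running time is $2^{(\log n)^{O(1)}}$.
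3. Use the short encoding again, and decode the local tasks by construction 2. Each costs $2^{(\log\log n)^{O(1)}}\le n^{O(1)}$.

In every case the number of composed windows is at most the $D_0$-th power of the number of slots. Construction 3 therefore runs in polynomial time, as does its encoding map. Its total error is $\eta$. ∎

### B.6 From decoders to operators

**Constants.** Since $\kappa>r+1$, we can fix $\alpha>0$ with
$$\Big(\sqrt{\tfrac r{r+1}+2\alpha}+\alpha\Big)^2\le1-\frac1\kappa.\tag{8}$$
Put $B=\lceil(r+1)/\alpha\rceil$, $\alpha'=\alpha/(2(r+1)^4)$ and $\eta=\alpha'/(1+B)$. Take $C,D$ from Proposition B.2. Take the code of (T2) with $\beta_0=\min\{\beta/2,\ \alpha'/(CB)^2\}$, and let $\Gamma$ be the alphabet for width $2c_0$. Fix an integer $\Omega\ge r\sqrt{2D}/\alpha$. We call the first $c_0$ bits of an output its *tag*.

**The dictionary.** For every rule $\psi:\Gamma^D\to\{0,1\}^{2c_0}\cup\{\bot\}$ and every string $\sigma$ that it accepts, $\Sigma$ contains the atom
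$$\mathbf 1_\psi\otimes\big(\mathbf 1_{\sigma_1},\dots,\mathbf 1_{\sigma_D},\ \Omega\,\mathbf 1_{\mathrm{tag}(\psi(\sigma))}\big).$$
So a patch has one block for each rule, and each block has a symbol part and a tag part. All atoms have squared norm $D+\Omega^2$. The dictionary depends only on $r,\kappa,\beta$.

**The operator.** Pad $s$ and $F(s)$ to a common length. Apply Proposition B.2 to the task on $W$ given by
$$\phi_j(s)=\big(\mathrm{Enc}(F(s))_j,\ \mathrm{Enc}(s)_j\big).$$
The image has one patch for each window $v$. We call the block $\psi_v$ the *own block* of that patch.

Let $\mathcal K$ consist of the vectors supported on the symbol parts of the own blocks, whose component in $\mathbb R^\Gamma$ at $(v,i)$ depends only on the position $p_i(v)$. The orthogonal projection $P_{\mathcal K}$ averages the copies of each position and sets all other coordinates to zero. Put $A=I-P_{\mathcal K}$. Let $x(s)$ have the atom $(\psi_v,\pi_s|_v)$ at patch $v$.

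**Proof of (a).** The symbol part of $x(s)$ lies in $\mathcal K$. So $Ax(s)$ is the tag part of $x(s)$, which is determined by $\mathrm{Enc}(F(s))$.

**Proof of (b).** Round each patch to its nearest atom. At least a fraction $\beta$ of the patches become correct. For each $j$, choose a random window of index $j$ and read the last $c_0$ output bits of its atom. The resulting word has expected agreement at least $\beta$ with $\mathrm{Enc}(s)$. With probability at least $\beta/2$ its agreement is at least $\beta/2$. Apply (T2), and repeat $O(1/\beta)$ times.

**Proof of (c).** Since $\|A\|=1$, we may take $L=1$. Let $x^0,\dots,x^r\in\mathcal M$ and $\mathbf e=\frac1r\sum_{l\ge1}x^l-x^0$. We must show that $\|P_{\mathcal K}\mathbf e\|^2\le(1-1/\kappa)\|\mathbf e\|^2$.

Call a window *flagged* if the tag part of $\mathbf e$ in its own block is non-zero. That tag part then has norm at least $\Omega/r$, while the symbol part has norm at most $\sqrt{2D}$. So the own-block symbol parts of all flagged windows have total norm at most $\alpha\|\mathbf e\|$.

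At an unflagged window, either none of the $r+1$ atoms lies in the own block, or all of them do and they share one tag. In the second case, let $\sigma^0,\dots,\sigma^r$ be their strings. At every other window, flagged or not, set all the $\sigma^l$ equal to $\pi_{s_0}|_v$ for a fixed $s_0\in W$. For uniform $(v,i)$, put $p=p_i(v)$ and
$$e=\frac1r\sum_{l\ge1}\mathbf 1_{\sigma^l_i}-\mathbf 1_{\sigma^0_i}\in\mathbb R^\Gamma .$$
These vectors make up the own-block symbol part of $\mathbf e$ on the unflagged windows, and $P_{\mathcal K}$ acts on them as $\mathbb E[\,\cdot\mid p]$. By (8) and the triangle inequality, it suffices to prove
$$\mathbb E\|\mathbb E[e\mid p]\|^2\le\Big(\frac r{r+1}+2\alpha\Big)\mathbb E\|e\|^2.\tag{9}$$

Let $\epsilon_*=\Pr[e\ne0]$. The entries of $e$ are multiples of $1/r$, so $\epsilon_*\le r^2\,\mathbb E\|e\|^2$. Define
$$\mathcal L_p=\{a\in\Gamma:\Pr[e(a)\ne0\mid p]\ge\alpha\}.$$
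Since $e$ has at most $r+1$ non-zero entries, $|\mathcal L_p|\le B\Pr[e\ne0\mid p]$. In particular $\ell\le B\epsilon_*$. For $a\notin\mathcal L_p$, Cauchy–Schwarz gives $\mathbb E[e(a)\mid p]^2\le\alpha\,\mathbb E[e(a)^2\mid p]$. Hence
$$\mathbb E\|\mathbb E[e\mid p]\|^2\le\alpha\,\mathbb E\|e\|^2+\mathbb E\sum_{a\in\mathcal L_p}e(a)^2.\tag{10}$$

The entries of $e$ sum to zero, so each satisfies $e(a)^2\le r(\|e\|^2-e(a)^2)$. If the support of $e$ contains at most one listed symbol, the sum in (10) is therefore at most $\frac r{r+1}\|e\|^2$. Otherwise the sum is at most $\|e\|^2\le2$, and $\sigma^l_i,\sigma^{l'}_i$ are distinct listed symbols for some $l<l'$.

Fix $l<l'$, and apply (5) to the lists $\mathcal L_p$ and the pairs $(\sigma^l,\sigma^{l'})$. This challenge has $\epsilon\le\epsilon_*$. The two strings always share their tag. So the event in (5) requires $\mathrm{Enc}(F(s))_j=\mathrm{Enc}(F(s'))_j$ for distinct $s,s'\in\mathcal L$, at a uniform index $j$. Because $F$ is injective, this has probability at most $|\mathcal L|^2\beta_0\le(CB)^2\beta_0\epsilon_*$. Thus
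$$\chi\le\eta(1+B)\epsilon_*+(CB)^2\beta_0\epsilon_*\le2\alpha'\epsilon_* .$$
Summing over $l<l'$, the supports with two listed symbols contribute at most $2(r+1)^2\alpha'\epsilon_*\le\alpha\,\mathbb E\|e\|^2$ to (10). This proves (9), and with it Theorem 3.2. ∎

### B.7 Proof of Corollary 3.3

(i) Given a formula, let $W$ be its set of satisfying assignments and let $F\equiv0$. The operator $A$ and the data $b$ can be constructed without knowing whether $W$ is empty. If $|W|=1$, then $A$ is stable by (c), and $b=Ax(s)$ by (a). By (b), a $\beta$-accurate estimate yields with probability at least $1/2$ a list containing $s$, and each candidate can be checked. Finding unique satisfying assignments in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).

(ii) Let $F$ be the one-way function at a given input length, and let $W$ contain all strings of that length. The operator is stable by (c). Take the distribution of $x(s)$ for uniform $s$. A polynomial-size circuit that is $\beta$-accurate with non-negligible probability, preceded by (a) and followed by (b), inverts $F$ with non-negligible probability. ∎

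## C Proof of Theorem 3.4

Rescale so that $\mu=1$. Put $H=A^TA$, $e=u_k-x^\dagger$, $\Delta=x_k-x^\dagger$ and $\xi=He-g_k$.

**Local stability.** Let $z\in\mathcal M$ and $v=1_Q(z-x^\dagger)$. By A.4 there is $z'\in\mathcal M$ with $\|z'-x^\dagger-v\|\le C\|1_{\partial Q}v\|$. Applying A.3 to $z'$ gives
$$\|v\|\le\|Av\|+2C\sqrt{\kappa_f}\,\|1_{\partial Q}v\| ,$$
and hence $\|v\|^2\le2\langle Bv,v\rangle$. This inequality passes to closures and sums over the cubes. In particular the objective in (1) is coercive on its feasible set, so the minimum exists.

Comparing the minimizer with $x^\dagger$ gives $\langle B\Delta,\Delta\rangle\le2\langle Be-g_k,\Delta\rangle$. Therefore
$$\|\Delta\|\le4\|(B-H)e+\xi\|.\tag{11}$$

**The random partition.** The matrix $H'-\sum_Q1_QH'1_Q$ annihilates every vector that vanishes on $\partial$. Its norm is at most $2\|H'\|\le3\kappa_f$. Replacing $H'$ by $H$ changes it by at most $1/16$ in norm. Thus
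$$\|(B-H)e\|\le\tfrac1{16}\|e\|+(3+4C^2)\kappa_f\|1_\partial e\| .$$
Each site lies in $\partial$ with probability at most $2D\rho/R$, and the shift is independent of the past. The choice of $R$ then gives $\mathbb E\|(B-H)e\|^2\le\|e\|^2/64$, conditionally on the past. With $\Psi=\|e\|^2+64\|\xi\|^2$, inequality (11) yields $\mathbb E\|\Delta\|^2\le\Psi/2$.

**Contraction.** By convexity, $\|e^+\|^2\le(1-\gamma)\|e\|^2+\gamma\|\Delta\|^2$. Also $\xi^+=(1-\gamma)\xi+\gamma(H\Delta-mA_i^Ty_{k+1})$, so (3) holds with $\delta=\|w\|$. Using $\|A\Delta\|^2\le\kappa_f\|\Delta\|^2$ and the value of $\gamma$,
$$\mathbb E\Psi^+\le(1-\gamma)\Psi+\tfrac32\gamma\,\mathbb E\|\Delta\|^2+128\gamma\kappa_f\|w\|^2\le(1-\gamma/4)\Psi+128\gamma\kappa_f\|w\|^2 .$$
Since $\Psi_0\le65\kappa_f^2\|u_0-x^\dagger\|^2$, we obtain
$$\mathbb E\|x_K-x^\dagger\|^2\le33\kappa_f^2(1-\gamma/4)^K\|u_0-x^\dagger\|^2+256\kappa_f\|w\|^2 .$$
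Taking square roots proves the theorem. ∎
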